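# The Lifetime of Secret Key-based Identification and Authentication under Repeated Eavesdropping

Claude

*Autonomous unpublished manuscript*

## Abstract

A biometric system is used many times, and an adversary may take a noisy measurement of the visitor in every session. We determine how many sessions such a system survives when these measurements carry no identities. There are $e^{nR_I}$ users with independent discrete memoryless sources, where $R_I>0$, and $e^{nR_T}$ sessions with uniformly random visitors. The adversary is computationally unbounded, and its channel has distinct output distributions for distinct source symbols.

We give a single-letter threshold for $R_T$ with an all-or-nothing property. Below it, all sessions together reveal a vanishing amount of information per user. Above it, the adversary recovers exactly the source sequences of all but a vanishing fraction of the users, and is accepted with probability tending to one. This yields the optimal tradeoff between the identification, compression, leakage, and key rates at every session rate off the threshold. In particular, under per-user secrecy, the supremum of the key rates that withstand exponentially many visits per user is $[I(X;Y)-I(X;Z)]^+$.

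## I. Introduction

Kittichokechai and Caire [1] studied the following system. Each of $K$ users enrolls a source sequence $X^n(w)$, from which the system derives a database entry $M(w)$ and a secret key $S(w)$. A visitor later presents a noisy measurement $Y^n$ without claiming an identity, and the system must find both the visitor's index and the key. An adversary reads the database and obtains its own measurement $Z^n$ of the visitor.

The analysis in [1] covers one such measurement. However, the adversary's side information arises from the use of the system, so a new measurement is available in every session, while the biometric source stays the same. An adversary that knows who is visiting can pool its measurements of each user and eventually remove the noise. It is therefore natural to ask whether any information-theoretic guarantee survives repeated use.

An identification system has one possible defense: visitors never announce who they are. To pool measurements, the adversary must untangle the contributions of exponentially many users. This raises two questions.

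1) Which identification, compression, leakage, and key rates are achievable when a passive adversary records $T$ unlabeled sessions?

2) How large must $T$ be for the adversary to reconstruct the users' sequences and enter the system with them?

As an illustration, think of a camera across the street from an office entrance that takes one blurred picture of each person entering. If ten people work there, the pictures are easily sorted into ten piles, and each pile can be averaged into a sharp portrait. With a very large staff the pictures cannot be sorted. Their overall distribution still depends on every face, so a long enough recording may reveal the portraits without any sorting. We find the length at which this happens.

### Related Work

Identification capacity was found in [2], and its tradeoff with storage in [3]. Secret keys and privacy were added in [4], the adversary's side information in [1], and noisy enrollment in [5]. A fixed number of measurements of a single user is treated in [6]. Reusable fuzzy extractors [7] concern repeated enrollment, whereas we consider repeated observation. Anonymity has been used as a source of secrecy in cryptography [8] and in the shuffle model of differential privacy [9].

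The adversary's task is an average-case form of population recovery [10]. For bit-flip noise, polynomially many samples in the support size suffice [11], and sharp bounds are known for unrestricted supports [12], [13]. The closest work is by Romanov, Bendory, and Ordentlich [14], on Gaussian mixtures with $K$ random centers. They showed that the sample complexity is linear in $K$ below channel capacity. Above capacity, at positive rate, they showed that it is larger by a factor of order at least $\sqrt{\log K/\log\log K}$. We obtain the exact exponent for finite alphabets. All-or-nothing transitions are known in other inference problems, such as sparse regression [15].

Several of our tools have precedents. One term of the threshold resembles the resolvability exponents of [16], [17]. The other uses the trace functional of the sandwiched Rényi divergence [18], [19], and its analysis uses typical subspaces as in [20]. Lemma 2 is a random energy model calculation [21], and Lemma 3 is a selection bound of the kind used in adaptive data analysis [22].

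### Contribution and Organization

Section II gives the rate region under repeated use, off the threshold. In [1], a larger identification rate can only reduce the key rate. Under exponentially many visits per user, a large identification rate is necessary for a positive key rate.

Section III proves the all-or-nothing theorem behind the region. Its main part is the reconstruction. A lower bound on the total information would not exclude keys built from features that the adversary has yet to learn. We exclude them by recovering the sequences symbol for symbol.

*Notation*: Logarithms are natural, $h$ is the binary entropy function, and $[u]^+=\max\{u,0\}$. A bar collects all users or all sessions, as in $\bar M=(M(1),\dots,M(K))$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letter $c$ denotes positive constants that do not depend on $n$ and may change between occurrences. Inequalities are meant for large $n$, and "w.h.p." means with probability tending to one.

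## II. Identification/Authentication over Many Sessions

### A. Problem Formulation

The alphabets $\mathcal X,\mathcal Y,\mathcal Z$ are finite, and symbols of probability zero are removed. Write $P=P_X$ and $Q=P_{Z|X}$. We say that $Q$ has *distinct rows* if $Q(\cdot|x)\ne Q(\cdot|x')$ whenever $x\ne x'$.

The sequences $\bar X=(X^n(1),\dots,X^n(K))$ are independent with law $P^n$. In each of $T$ sessions, a visitor is drawn uniformly and independently from $[1:K]$. The adversary observes the visitor's sequence through $Q^n$, with fresh noise. It keeps the record $\bar Z=(Z^n_1,\dots,Z^n_T)$ and does not see the visitors' indices.

**Definition 1:** A code consists of the following.

- For each user $w$, a stochastic encoder maps $X^n(w)$ to $(M(w),S(w))\in\mathcal M\times\mathcal S$. The encoders use independent randomness, and $\log|\mathcal S|=O(n)$.
- A decoder maps $(\bar M,Y^n)$ to $(\hat W,\hat S)$. ◊

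To average over users, let $W$ be an independent uniform index, and let $Y^n$ be a fresh output of $P_{Y|X}^n$ with input $X^n(W)$.

**Definition 2:** A tuple $(R_I,R_C,L,R_S)\in\mathbb R_+^4$ is *achievable at session rate* $R_T$ if there is a sequence of codes with $\frac1n\log K\to R_I$ such that, for $T=\lceil e^{nR_T}\rceil$,

$$\mathbb P\big((\hat W,\hat S)\ne(W,S(W))\big)\to0, \tag{1}$$

$$\log|\mathcal M|\le nR_C+o(n),\qquad I(X^n(W);\bar M,\bar Z|W)\le nL+o(n), \tag{2}$$

$$I(S(W);\bar M,\bar Z|W)=o(n),\qquad H(S(W)|W)\ge nR_S-o(n). \tag{3}$$

◊

### B. Results

Let $a$ be a positive function on $\mathcal Z$ and $t$ a positive function on $\mathcal X$. Define vectors $\phi_x\in\mathbb R^{\mathcal Z}$ and a matrix $\Xi_t$ by

$$\phi_x(z)=\frac{Q(z|x)}{\sqrt{a(z)}},\qquad \Xi_t=\sum_x t(x)\,\phi_x\phi_x^{\mathsf T}.$$

With $D(P\|t)=\sum_xP(x)\log\frac{P(x)}{t(x)}$, put

$$f_a(\rho)=-\sum_xP(x)\log\sum_zQ(z|x)^{1+\rho}a(z)^{-\rho},$$

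$$J_a(s,t,r)=\Big(\frac1s-1\Big)r-D(P\|t)-\frac1s\log\operatorname{tr}\Xi_t^{\,s},\qquad g_a(r)=\sup_{0<s\le1,\ t}J_a(s,t,r).$$

Rescaling $t$ does not change $J_a$. Finally, let

$$a_{\alpha,R}(z)=\Big(e^R\sum_xP(x)Q(z|x)^\alpha\Big)^{1/\alpha},$$

$$\beta(R)=\inf_{0<\alpha\le1}\max\Big\{\max_{0\le\rho\le1}f_{a_{\alpha,R}}(\rho),\ g_{a_{\alpha,R}}(R)\Big\},\qquad \tau(R)=R+\beta(R). \tag{4}$$

The function $\beta$ is nondecreasing, with values in $[0,\infty]$. We write $\tau(R^-)$ and $\tau(R^+)$ for the one-sided limits, which agree for all but countably many $R$.

Let $\mathcal R_0$ be the set of tuples in $\mathbb R_+^4$ such that

$$R_I+R_S\le I(V;Y),\qquad \min\{R_C,L\}\ge R_I+I(X;V|Y) \tag{5}$$

for some $V-X-Y$ with $|\mathcal V|\le|\mathcal X|+1$.

**Theorem 1:** Let $R_I>0$.

i) If $R_T<\tau(R_I^-)$, a tuple is achievable at session rate $R_T$ if and only if it lies in $\mathcal R_0$.

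ii) If $Q$ has distinct rows and $R_T>\tau(R_I^+)$, a tuple is achievable at session rate $R_T$ if and only if it lies in $\mathcal R_0$ and satisfies $R_S=0$ and $L\ge H(X)$. □

**Corollary 1:** Let $Q$ have distinct rows. Then $\beta(R)=0$ for $0<R<I(X;Z)$, and $\beta(R)>0$ for $R>I(X;Z)$. A key rate $R_S>0$ is achievable for some $R_C$, $L$, and $R_T>R_I>0$ if $R_S<I(X;Y)-I(X;Z)$, and only if $R_S\le I(X;Y)-I(X;Z)$. □

The corollary is proved in Appendix D.

*Remark 1 (Cost of repeated use):* The set $\mathcal R_0$ is the region for an adversary with no side information. Thus the record is harmless until each user has made about $e^{n\beta(R_I)}$ visits, and no choice of code postpones this point. When $X-Y-Z$ is a Markov chain, $I(X;Y)-I(X;Z)$ is also the largest key rate in [1] for a single session.

*Remark 2 (Meaning of the formula):* For the best $\alpha$, the product $\prod_i a_{\alpha,R}(z_i)$ describes how strongly the whole population produces the output $z^n$. The term $f_a$ measures how hard it is to notice one user against this background. The term $g_a$ accounts for the background being unknown: separating $K$ users requires resolving about $K$ linear features of their mixture.

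*Remark 3 (Per-user secrecy):* Constraints (2) and (3) concern one user at a time, averaged over users. With a common encoder they hold for every user by symmetry. They do not exclude the exposure of a vanishing fraction of users below the threshold.

*Proof of Theorem 1:* We use Theorem 2, which is proved independently in Section III.

**Achievability**: By [1, Theorem 1] with $Z$ constant, the constraints without $\bar Z$ can be met for every user, with at least $e^{nR_I-o(n)}$ users, whenever

$$R_I\le I(U;Y),\quad R_C\ge R_I+I(X;V|Y),$$

$$L\ge I(U;Y)+I(X;V|Y),\quad R_S\le I(V;Y)-I(U;Y)$$

for some $U-V-X-Y$. Taking $U$ to be an erased version of $V$ with $I(U;Y)=R_I$ gives (5). Surplus users can be removed by fixing their database entries at values that do not increase the average error of the others.

Given $\bar M$, the pairs $(X^n(w),S(w))$ are independent. Also, $(\bar M,\bar S)-\bar X-\bar Z$ is a Markov chain. Hence

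$$\frac1K\sum_wI(X^n(w),S(w);\bar Z|\bar M)\le\frac1KI(\bar X,\bar S;\bar Z|\bar M)\le\frac1KI(\bar X;\bar Z).$$

In case i), the right side tends to zero by Theorem 2, so (2) and (3) hold. In case ii), use a constant key. The leakage never exceeds $nH(X)$.

**Converse**: Write $X^n,M,S$ for the variables of user $W$, and let $B=(W,M,S)$. Given $(W,M)$, the other database entries are independent of $(X^n,Y^n,S)$. Fano's inequality gives $H(W,S|\bar M,Y^n)=o(n)$. Together with (3), this yields

$$\log K+H(S|W)\le H(W,S|\bar M)+o(n)\le I(B;Y^n)+o(n).$$

In the same way, $\log K\le I(W,M;Y^n)+o(n)$. Therefore

$$I(X^n;M|W)=I(Y^n;W,M)+I(X^n;W,M|Y^n)\ge\log K+I(X^n;B|Y^n)-o(n).$$

The left side is at most $n\min\{R_C,L\}+o(n)$. For $V_i=(B,X^{i-1})$ we have $V_i-X_i-Y_i$ and

$$I(B;Y^n)\le\sum_iI(V_i;Y_i),\qquad I(X^n;B|Y^n)\ge\sum_iI(X_i;V_i|Y_i).$$

Time sharing and the support lemma give (5), at every session rate.

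In case ii), Theorem 2 produces from $\bar Z$ a list of $K$ sequences that contains $X^n$ w.h.p. Thus $H(X^n|\bar Z)\le\log K+o(n)$. Since $Y^n$ is generated from $X^n$ alone,

$$H(W,S|X^n,\bar M,\bar Z)\le H(W,S|Y^n,\bar M)=o(n).$$

As $W$ is independent of $(\bar M,\bar Z)$, it follows that

$$H(X^n,S|W,\bar M,\bar Z)=H(X^n|\bar M,\bar Z)+H(W,S|X^n,\bar M,\bar Z)-\log K=o(n).$$

Now (2) gives $L\ge H(X)$, and (3) gives $R_S=0$. ∎

### C. Binary Example

Let $X$ be a uniform bit, and let $Y$ and $Z$ be its outputs through binary symmetric channels with crossover probabilities $p$ and $q$, where $0<p<q<1/2$.

Here $a_{\alpha,R}$ is constant in $z$. For $R\ge\log2-h(q)$ it is smallest at $\alpha=1$, so this choice is optimal in (4). Normalize $t(0)t(1)=1/4$. The determinant of $\Xi_t$ is then fixed, and its trace is smallest for uniform $t$, so uniform $t$ is optimal. The eigenvalues are $e^{-R}$ and $e^{-R}(1-2q)^2$. Hence $\beta(R)$ is the larger of

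$$\max_{0\le\rho\le1}\Big\{\rho(R-\log2)-\log\big(q^{1+\rho}+(1-q)^{1+\rho}\big)\Big\}$$

and

$$\sup_{0<s\le1}\frac{R-\log\big(1+(1-2q)^{2s}\big)}{s}.$$

For $h\big(\frac{(1-2q)^2}{1+(1-2q)^2}\big)\le R<\log2$, the second expression equals $2h^{-1}(R)\log\frac1{1-2q}$.

For instance, take $p=0.05$, $q=0.25$, and $2^{0.5n}$ users. Then $\beta\approx0.178$ bits. Keys of $0.21n$ bits remain secret after $2^{0.17n}$ visits per user, and no positive key rate survives $2^{0.18n}$ visits per user.

## III. Reconstruction and Impersonation

### A. Problem Formulation

We now let the adversary estimate the users' sequences from $\bar Z$ alone. The record does not depend on the order of the users, so recovery is possible only up to a permutation. The adversary draws a *replica* $\bar X'$ from the posterior distribution of $\bar X$ given $\bar Z$. Thus $\bar X'$ has the same marginal law as $\bar X$.

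To attack, it picks a uniformly random entry of $\bar X'$, passes it through $P_{Y|X}^n$, and presents the result. As in [1], it is accepted if $\hat S=S(\hat W)$.

### B. Result

**Theorem 2:** Suppose that $\frac1n\log K\to R>0$ and $\frac1n\log T\to R_T$.

i) If $R_T<\tau(R^-)$, then $I(\bar X;\bar Z)=o(K)$.

ii) If $Q$ has distinct rows and $R_T>\tau(R^+)$, then $\bar X'$ can be reordered so that the expected number of entries in which it differs from $\bar X$ is $o(K)$. Consequently, for every sequence of codes satisfying (1), the attack is accepted with probability tending to one. □

*Proof of Theorem 2:* In this proof $x$ and $z$ denote sequences unless called letters, and $X_w=X^n(w)$. We extend $a$ by products to $a^n$, and $\phi_x$ by tensor products. Put $b=R_T-R$, so that $T/K=e^{nb+o(n)}$. Given $\bar X$, the observations are i.i.d. with law $m/K$, where

$$m(z)=\sum_wQ^n(z|X_w).$$

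Let $\mathcal T$ be the set of sequences whose type is within $n^{-1/3}$ of $P$ in each coordinate. Then $P^n(\mathcal T^c)\le2|\mathcal X|e^{-2n^{1/3}}$. Call user $w$ *typical* if $X_w\in\mathcal T$. Let $A_w=*$ for typical users and $A_w=X_w$ otherwise. The vector $A=(A_w)$ has entropy $o(K)$. Given $A$, the typical users are i.i.d. with law $P^n(\cdot|\mathcal T)$.

For a given $a$, write

$$m=m^\circ+m^{\rm lo}+m^{\rm hi}=m^\circ+\sqrt{a^n}\,\Phi,\qquad \Phi=\sum_{w\text{ typical}}\phi_{X_w}.$$

Here $m^\circ$ is the contribution of the atypical users. The terms $m^{\rm lo}(z)$ and $m^{\rm hi}(z)$ collect the typical users with $Q^n(z|X_w)\le a^n(z)$ and $Q^n(z|X_w)>a^n(z)$, respectively. For fixed $\rho\ge0$, uniformly over $x\in\mathcal T$,

$$\sum_zQ^n(z|x)^{1+\rho}a^n(z)^{-\rho}=e^{-nf_a(\rho)+o(n)}. \tag{6}$$

The following two lemmas are proved in Appendices A and B.

**Lemma 1:** Let $0<r<R$ and $g<g_a(r)$. There are a function $\hat\Phi$ of $\bar X$ with $H(\hat\Phi)=o(K)$ and nonrandom numbers $v(z)$ such that

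$$\mathbb E\big[(\Phi(z)-\hat\Phi(z))^2\,\big|\,A\big]\le v(z),\qquad \sum_zv(z)\le Ke^{-ng}.$$

**Lemma 2:** Let $0<R_1<R$ and $C>0$. There is a finite set $\mathcal A\subset(0,1]$ such that, for large $n$, every $z$ has an $\alpha\in\mathcal A$ with

$$\mathbb E\big[a^n_{\alpha,R_1}(z)-m(z)\big]^+\le e^{-Cn}.$$

**Part i)**: We show that $o(K)$ nats suffice to predict the law of the observations accurately.

Choose $0<R_1<R$ with $b<\beta(R_1)$, and apply Lemma 2 with $C=|b|+\log|\mathcal Z|+1$. Since $\mathcal A$ is finite, there is $b_1>b$ such that each $a=a_{\alpha,R_1}$ with $\alpha\in\mathcal A$ satisfies $f_a(\rho)>b_1$ for some $\rho\in[0,1]$, or $g_a(R_1)>b_1$.

Fix such an $a$, and let $\omega_z(u)=\min\{|u|,u^2/a^n(z)\}$. Comparing $|u|$ with $|u'|$ shows that

$$\omega_z(u+u')\le4\omega_z(u)+2|u'|. \tag{7}$$

If $f_a(\rho)>b_1$, set $\tilde m=m^\circ+\mathbb E[m^{\rm lo}|A]$. By (7),

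$$\mathbb E\,\omega_z(m(z)-\tilde m(z))\le\frac{4\,\mathbb E\operatorname{Var}(m^{\rm lo}(z)|A)}{a^n(z)}+2\,\mathbb Em^{\rm hi}(z)\le4K\,\mathbb E\Big[\frac{Q^n(z|X_1)^{1+\rho}}{a^n(z)^\rho}\,\Big|\,X_1\in\mathcal T\Big].$$

Otherwise set $\tilde m=m^\circ+\sqrt{a^n}\,\hat\Phi$, using Lemma 1 with $r=R_1$ and $g=b_1$. By (6) in the first case and Lemma 1 in the second,

$$\sum_z\mathbb E\,\omega_z(m(z)-\tilde m(z))\le Ke^{-nb_1}. \tag{8}$$

For each $z$, use the $\alpha$ supplied by Lemma 2 and put $\hat m(z)=\max\{\tilde m(z),a^n(z)\}$. Then

$$|m-\hat m|\le|m-\tilde m|+[a^n-m]^+.$$

The function $\hat m$ is determined by a variable $\Gamma$ consisting of $A$ and at most $|\mathcal A|$ vectors $\hat\Phi$, so $H(\Gamma)=o(K)$. Using the normalization of $\hat m$ as a reference law for each observation, and $\log u\le u-1$, we get

$$I(\bar X;\bar Z)\le H(\Gamma)+\frac TK\,\mathbb E\sum_z\Big(m\log\frac m{\hat m}-m+\hat m\Big)(z).$$

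Each summand is at most $(m-\hat m)^2/\hat m$, and also at most $|m-\hat m|\max\{1,\log(m/\hat m)\}$. Since $m\le K$ and $\hat m\ge a^n$, it is at most $O(n)\,\omega_z(m-\hat m)$. By (7), (8), and Lemma 2,

$$I(\bar X;\bar Z)\le o(K)+e^{nb+o(n)}\big(Ke^{-nb_1}+|\mathcal Z|^ne^{-Cn}\big)=o(K).$$

**Part ii)**: Primes mark quantities of the replica. We first show that $m'$ is close to $m$, and then that this forces the two populations to share almost all their sequences.

*Closeness of the mixtures*: For two possible populations $\bar x,\bar x'$,

$$\mathbb P(\bar X=\bar x,\bar X'=\bar x')=\sum_{\bar z}\frac{p(\bar x,\bar z)p(\bar x',\bar z)}{p(\bar z)}\le\sum_{\bar z}\sqrt{p(\bar z|\bar x)p(\bar z|\bar x')}=\Big(1-\frac{\|\sqrt m-\sqrt{m'}\|^2}{2K}\Big)^T.$$

A union bound over the $|\mathcal X|^{2nK}$ pairs shows that, w.h.p.,

$$\|\sqrt m-\sqrt{m'}\|^2\le\frac{6nK^2\log|\mathcal X|}{T}=Ke^{-nb+o(n)}. \tag{9}$$

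*Choice of parameters*: There are $R'>R$ and $a=a_{\alpha,R'}$ with

$$\max_{0\le\rho\le1}f_a(\rho)<b,\qquad g_a(R')<b.$$

Put $c_0=R'-R$. Since $\min\{1,u\}\le u^\alpha$, every $z$ satisfies

$$K\,\mathbb E\min\Big\{1,\frac{Q^n(z|X_1)}{a^n(z)}\Big\}\le Ke^{-nR'}=e^{-nc_0+o(n)}. \tag{10}$$

We also have $R<H(X)$. Indeed, the nonzero eigenvalues of $\Xi_t$ are those of the matrix with entries $\sqrt{t(x)t(x')}\langle\phi_x,\phi_{x'}\rangle$, indexed by letters. This matrix is at most $C_1\operatorname{diag}(t)$ for a constant $C_1$. Taking $t=P^{1/s}$ gives

$$g_a(R')\ge(1/s-1)(R'-H(X))-\log C_1,$$

and letting $s\to0$ forces $R'\le H(X)$.

*Partners*: Since $R<H(X)$, we can fix $\delta>0$ such that, in every Hamming ball of radius $2\delta n$, the typical sequences have total probability at most $e^{-cn}/K$. Two sequences are *near* if their distance is at most $\delta n$. "Almost all users" means all except a set of expected size $o(K)$.

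A user is *isolated* if it is typical and no other typical user of its population lies within distance $2\delta n$. Almost all users of both populations are isolated.

Any sequence is near at most one isolated true user. Hence, if almost all replica users have some property, almost all true users are near only replica users with that property. In particular, almost every true user is near at most one replica user, and that user is isolated. We call it the *partner*. It suffices to show that almost every true user has a partner with the same sequence.

The next two lemmas apply to either population and are proved in Appendix C.

**Lemma 3:** Let $\Gamma$ be a random variable with $H(\Gamma)=o(nK)$. Let $\mathcal E(\Gamma)\subseteq\mathcal X^n$ satisfy $P^n(\mathcal E(\Gamma))\le e^{-cn}$ w.h.p. Then almost all users lie outside $\mathcal E(\Gamma)$.

**Lemma 4:** Let $G$ be a nonrandom real function on $\mathcal T\times\mathcal T$. Suppose that $|G(x,x')|\le e^{-cn}$ when $x,x'$ are not near, and that $K\sum_{x'\in\mathcal T}P^n(x')G(x,x')^2\le e^{-cn}$ for all $x$. Then w.h.p., simultaneously for all $x\in\mathcal T$, the sum of $G(x,X_w)$ over typical users not near $x$ is within $1/n$ of its mean.

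We distinguish two cases according to the values of $f_a$ on the whole half-line.

**Case 1: $\sup_{\rho\ge0}f_a(\rho)<b$.** Here each user has a set of outputs on which it dominates the rest of the population.

Let $\rho\ge0$ maximize $f_a(\rho)-\rho c_0/2$, and define the channel

$$Q_\rho(z|x)\propto Q(z|x)^{1+\rho}a(z)^{-\rho}$$

on letters. Its rows are distinct. The mean of $\log(Q/a)$ under $PQ_\rho$ is $\lambda=-f_a'(\rho)$. By optimality, $\lambda\ge-c_0/2$, with equality if $\rho>0$. Thus $\Delta=f_a(\rho)+\rho\lambda<b$.

For $x\in\mathcal T$, let

$$\mathcal Z_x=\Big\{z:\Big|\log\frac{Q^n(z|x)}{a^n(z)}-n\lambda\Big|\le n^{3/4}\Big\}.$$

By Chebyshev's inequality and (6), uniformly in $x$,

$$Q_\rho^n(\mathcal Z_x|x)\to1,\qquad Q^n(z|x)=Q^n_\rho(z|x)e^{-n\Delta+o(n)}\quad\text{for }z\in\mathcal Z_x. \tag{11}$$

For any $x'\in\mathcal X^n$, define

$$G(x,x')=\sum_{z\in\mathcal Z_x}Q_\rho^n(z|x)\min\Big\{1,\frac{Q^n(z|x')}{Q^n(z|x)}\Big\}\in[0,1].$$

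By (10) and $\lambda\ge-c_0/2$,

$$K\,\mathbb E\,G(x,X_1)\le e^{-nc_0/2+o(n)}. \tag{12}$$

If $x'$ is typical, use $\min\{1,u\}\le\sqrt u$ and (6). With $\nu=1/(2+2\rho)$,

$$G(x,x')\le e^{o(n)}\sum_zQ_\rho^n(z|x)^{1-\nu}Q_\rho^n(z|x')^\nu\le e^{o(n)}\kappa^{d(x,x')},$$

where $d$ is Hamming distance and $\kappa<1$ because the rows are distinct. By Lemma 4 and (12), w.h.p. the typical users not near $x$ contribute at most $2/n$ to $\sum_wG(x,X_w)$, for all $x\in\mathcal T$.

The contribution of the atypical users is determined by $A$. By (12) and Markov's inequality, w.h.p. it exceeds $1/n$ only on a set of $x$ of probability at most $e^{-cn}$. Both statements also hold for the replica. Apply Lemma 3 with $\Gamma=(A,A')$. For almost every true user $x=X_w$, the sum of $G(x,\cdot)$ over both populations, excluding $w$ and its partner, is then at most $6/n$.

Fix such a user and draw $\tilde Z\sim Q_\rho^n(\cdot|x)$. With probability $1-o(1)$, we have $\tilde Z\in\mathcal Z_x$, and all those other users together contribute at most $n^{-1/2}Q^n(\tilde Z|x)$ to $m(\tilde Z)+m'(\tilde Z)$. In that event,

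$$\frac{m'(\tilde Z)}{m(\tilde Z)}=\frac{\ell+o(1)}{1+o(1)},$$

where $\ell=Q^n(\tilde Z|x')/Q^n(\tilde Z|x)$ if there is a partner $x'$, and $\ell=0$ otherwise.

Unless there is a partner equal to $x$, we have $\mathbb P(|\ell-1|\ge\eta)\ge\eta$ for a constant $\eta>0$. This is clear without a partner. With a partner, $\ell$ is a product of independent factors, one for each differing coordinate, whose laws come from a fixed finite family. If some factor is not constant, condition on the others: two of its values cannot both put $\ell$ within $\eta$ of one, for small $\eta$. If all factors are constant, each is less than one because the rows are distinct.

Let $\mathcal D=\{z:m(z)>0,\ |m'(z)/m(z)-1|\ge\eta/2\}$. By (11), each user under consideration that lacks an equal partner satisfies $Q^n(\mathcal D|X_w)\ge e^{-n\Delta-o(n)}$. On the other hand,

$$\|\sqrt m-\sqrt{m'}\|^2\ge c\sum_{z\in\mathcal D}m(z)=c\sum_wQ^n(\mathcal D|X_w).$$

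By (9), w.h.p. there are at most $Ke^{-n(b-\Delta)+o(n)}=o(K)$ such users. This completes Case 1.

**Case 2: $\sup_{\rho\ge0}f_a(\rho)\ge b$.** Here we separate the users with a linear filter.

Choose $b_2<b$ larger than both $g_a(R')$ and $\max_{[0,1]}f_a$. Then $f_a(\rho)>b_2$ for some $\rho>1$. Put

$$g=g_a(R),\qquad \gamma=\tfrac15\min\{b_2-g,\ c_0\}>0.$$

The function $g_a$ is convex and finite on $(0,R']$, so it is continuous at $R$. Choose $0<r_-<R<r_+<R'$ with $g_a(r_-)>g-\gamma$ and $g_a(r_+)<g+\gamma$. Apply Lemma 1 to both populations with parameters $r_-$ and $g-\gamma$. Set

$$\Gamma=(A,\hat\Phi,A',\hat\Phi'),\qquad y=\Phi-\Phi'.$$

Then $H(\Gamma)=o(K)$.

*1) Approximation of the difference*: We construct a function $\hat y$ of $\Gamma$ such that, w.h.p.,

$$\|y-\hat y\|^2\le Ke^{-n(g+3\gamma)}. \tag{13}$$

Let $\mathcal B=\{z:m^\circ(z)>a^n(z)\}$, which is determined by $A$. By (10), $\mathbb P(z\in\mathcal B)\le e^{-nc_0+o(n)}$. Lemma 1 gives

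$$\mathbb E\sum_{z\in\mathcal B}(\Phi(z)-\hat\Phi(z))^2\le Ke^{-n(g+4\gamma)+o(n)}. \tag{14}$$

On $\mathcal B\cap\mathcal B'$, set $\hat y=\hat\Phi-\hat\Phi'$. Elsewhere, let $\hat y$ be $(m'^{\circ}-m^\circ)/\sqrt{a^n}$, clipped to the interval $[-n^2\sqrt{a^n},\,n^2\sqrt{a^n}]$.

The ratio $m^{\rm lo}(z)/a^n(z)$ is a sum of independent variables in $[0,1]$ with total mean at most one, by (10). It exceeds $n^2$ with probability at most $e^{2-n^2}$. So w.h.p. it is at most $n^2$ for every $z$ and both populations. Assume this, and fix $z\notin\mathcal B\cap\mathcal B'$.

If $m^{\rm hi}(z)=m'^{\rm hi}(z)=0$, then $y(z)$ lies in the clipping interval. Omitting the argument $z$, we obtain

$$|y-\hat y|\le\frac{\min\{|m-m'|,\,2n^2a^n\}}{\sqrt{a^n}}\le4n\,|\sqrt m-\sqrt{m'}|,$$

where the second step uses $\min\{m,m'\}\le2n^2a^n$. Otherwise one of the two high parts exceeds $a^n$, and

$$|y-\hat y|\le3n^2\max\{m^{\rm hi},m'^{\rm hi}\}/\sqrt{a^n}.$$

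By (10), $K\,\mathbb P(Q^n(z|X_1)>a^n(z))\le1$. The Cauchy–Schwarz inequality therefore gives

$$\mathbb E\,m^{\rm hi}(z)^2\le2K\,\mathbb E\big[Q^n(z|X_1)^2\,\mathbf 1\{X_1\in\mathcal T,\ Q^n(z|X_1)>a^n(z)\}\big].$$

Since $\rho>1$, (6) implies $\mathbb E\sum_zm^{\rm hi}(z)^2/a^n(z)\le Ke^{-nb_2}$. Combining these bounds with (9), (14), and Markov's inequality proves (13).

*2) Construction of the filter*: The supremum defining $g_a(r_+)$ is attained. Indeed,

$$J_a(s,t,r_+)\le g_a(R')-(1/s-1)(R'-r_+),$$

which excludes small $s$. Normalize $t$ to be a PMF. Then $\frac1s\log\operatorname{tr}\Xi_t^s\ge\log\operatorname{tr}\Xi_t$ is bounded below, while $D(P\|t)\to\infty$ at the boundary of the simplex.

Let $(s,t)$ be a maximizer, and put

$$\psi=\log\operatorname{tr}\Xi_t^s,\qquad\sigma=e^{-\psi}\Xi_t^s,\qquad N=e^{-\psi/2}\Xi_t^{(s-1)/2},\qquad H_\sigma=-\operatorname{tr}\sigma\log\sigma.$$

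Matrix powers are taken on the range of $\Xi_t$, which does not depend on $t$. For each letter $x$,

$$\frac{\partial J_a}{\partial t(x)}=\frac{P(x)}{t(x)}-\|N\phi_x\|^2,\qquad\text{and}\qquad\frac{\partial J_a}{\partial s}=\frac{H_\sigma-r_+}{s^2}.$$

The second identity gives $H_\sigma\ge r_+$, with equality if $s<1$. The first derivative vanishes, by scale invariance and optimality. Hence

$$v_x=\sqrt{t(x)/P(x)}\;N\phi_x$$

is a unit vector, and $\sum_xP(x)v_xv_x^{\mathsf T}=N\Xi_tN=\sigma$. No two of these vectors are parallel, because the rows of $Q$ are distinct. Thus $|\langle v_x,v_{x'}\rangle|\le\kappa<1$ for distinct letters.

Extend $v_x$ to sequences by tensor products. Put $\epsilon=\min\{s\gamma,(r_+-R)/2\}$. Let $\Pi$ project onto the eigenvectors of $\sigma^{\otimes n}$ with eigenvalues in $[e^{-n(H_\sigma+\epsilon)},e^{-n(H_\sigma-\epsilon)}]$, and let $u_x=\Pi v_x$.

In a product eigenbasis, the squared coordinates of $v_x$ form a product distribution. For $x\in\mathcal T$, the log-eigenvalue has mean $-nH_\sigma+o(n)$ under this distribution. Hoeffding's inequality gives $\|v_x-u_x\|^2\le e^{-cn}$. Therefore, for $x,x'\in\mathcal T$,

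$$\|u_x\|^2\ge1-e^{-cn},\qquad|\langle u_x,u_{x'}\rangle|\le\kappa^{d(x,x')}+e^{-cn}. \tag{15}$$

Moreover,

$$K\Big\|\sum_{x\in\mathcal T}P^n(x)u_xu_x^{\mathsf T}\Big\|\le K\|\Pi\sigma^{\otimes n}\Pi\|\le e^{-cn}. \tag{16}$$

The filter is $F=e^{-nD(P\|t)/2}\,\Pi N^{\otimes n}$. For $x\in\mathcal T$ it satisfies $F\phi_x=k_xu_x$, where $k_x=e^{o(n)}$ uniformly. Since $N^2=e^{-\psi/s}\sigma^{1-1/s}$ and $(1/s-1)H_\sigma=(1/s-1)r_+$,

$$\|F\|^2\le e^{n(g_a(r_+)+\epsilon/s)}\le e^{n(g+2\gamma)}.$$

With (13), this gives, w.h.p.,

$$\|F(y-\hat y)\|^2\le Ke^{-n\gamma}. \tag{17}$$

*3) Matching the users*: For $x,x'\in\mathcal T$ and any vector $\xi$, define

$$\theta_x(\xi)=\frac{\langle u_x,F\xi\rangle}{k_x},\qquad G(x,x')=\theta_x(\phi_{x'})=\frac{k_{x'}}{k_x}\langle u_x,u_{x'}\rangle.$$

By (15) and (16), Lemma 4 applies to $G$. The means for the two populations cancel. Hence w.h.p., for all $x\in\mathcal T$,

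$$\Big|\theta_x(y)-\sum_{X_w\text{ near }x}G(x,X_w)+\sum_{X'_w\text{ near }x}G(x,X'_w)\Big|\le\frac2n, \tag{18}$$

where sums over users now include only typical users.

The typical $x$ that are near some user have total probability at most $2e^{-cn}$. For all other typical $x$, (18) gives $|\theta_x(y)|\le2/n$. By (16) and (17),

$$\sum_{x\in\mathcal T}P^n(x)\,\theta_x(y-\hat y)^2\le e^{-cn}.$$

So w.h.p. the set $\{x\in\mathcal T:|\theta_x(\hat y)|>3/n\}$ has probability at most $e^{-cn}$. This set is determined by $\Gamma$. By Lemma 3, almost all users of both populations lie outside it.

We next use the matrix Chernoff bound [23, Theorem 5.1.1]. For independent positive semidefinite $d_0\times d_0$ matrices $B_w$ with $\|B_w\|\le1$, it states that

$$\mathbb E\Big\|\sum_wB_w\Big\|\le(e-1)\Big\|\sum_w\mathbb EB_w\Big\|+\log d_0.$$

By (16), it follows that $\|\sum_wu_{X_w}u_{X_w}^{\mathsf T}\|\le n^2$ w.h.p. Then (17) gives

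$$\sum_w\theta_{X_w}(y-\hat y)^2\le Ke^{-n\gamma+o(n)},$$

and the same holds for the replica. Consequently, almost every user $x$ of either population satisfies $|\theta_x(y)|\le4/n$.

Apply (18) at such a true user $x$. Since $G(x,x)=1-o(1)$, almost every true user has a partner $x'$ with $G(x,x')=1+o(1)$. For almost all of them, the partner also satisfies $|\theta_{x'}(y)|\le4/n$. As both users are isolated, (18) at $x'$ gives $G(x',x)=1+o(1)$. Multiplying,

$$\langle u_x,u_{x'}\rangle^2=G(x,x')G(x',x)=1+o(1).$$

By (15), this forces $x'=x$ for large $n$, which completes Case 2.

Finally, reorder $\bar X'$ to match $\bar X$. A uniformly chosen entry of $\bar X'$ can then be coupled with $X^n(W)$ so that they agree w.h.p. By (1), the attack is accepted w.h.p. ∎

## IV. Conclusion

For discrete memoryless sources and an adversary's channel with distinct rows, we found the exponent of the number of unlabeled sessions that a key-based identification and authentication system survives. Below it, the adversary's measurements do not affect the per-user tradeoffs. Above it, they determine almost every user's source sequence. The number of safe visits per user becomes exponential when the identification rate exceeds $I(X;Z)$.

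We leave open the behavior at the threshold, the region above it when $Q$ has repeated rows, and the lifetime of the most exposed user. It is also open whether an attack running in time polynomial in $K$ reaches the same threshold.

## Appendix A: Proof of Lemma 1

Choose $(s,t)$ with $J_a(s,t,r)>g$. Put $\psi=\log\operatorname{tr}\Xi_t^s$ and $\sigma=e^{-\psi}\Xi_t^s$. Let $\Pi_0$ project onto the eigenvectors of $\sigma^{\otimes n}$ with eigenvalues above $e^{-nr}$. Its rank is at most $e^{nr}$.

On $\mathcal T$ we have $P^n(x|\mathcal T)\le t^n(x)e^{nD(P\|t)+o(n)}$. Writing $\sigma_j$ for the eigenvalues of $\sigma^{\otimes n}$, which sum to one, we get

$$\mathbb E\big[\|(I-\Pi_0)\phi_{X_1}\|^2\,\big|\,X_1\in\mathcal T\big]\le e^{nD(P\|t)+n\psi/s+o(n)}\sum_{\sigma_j\le e^{-nr}}\sigma_j^{1/s}\le e^{-nJ_a(s,t,r)+o(n)}.$$

Round the coordinates of $\Pi_0\Phi$, in an orthonormal basis of the range of $\Pi_0$, to multiples of $e^{-n^2}$. Let $\hat\Phi$ be the rounded vector plus $(I-\Pi_0)\mathbb E[\Phi|A]$. The coordinates have magnitude at most $e^{O(n)}$, and the added term depends only on the number of typical users. Hence

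$$H(\hat\Phi)\le O(n^2)e^{nr}+\log(K+1)=o(K).$$

By conditional independence of the typical users, we may take

$$v(z)=2K\,\mathbb E\big[((I-\Pi_0)\phi_{X_1})(z)^2\,\big|\,X_1\in\mathcal T\big]+2e^{nr-2n^2}.$$

These numbers sum to at most $Ke^{-ng}$. ∎

## Appendix B: Proof of Lemma 2

Fix $R_2\in(R_1,R)$, and put $\alpha_0=\min\{1,(R_2-R_1)/C\}$. For a given $z$, let

$$\Lambda(\alpha)=\log\mathbb E\,Q^n(z|X_1)^\alpha,\qquad P_\alpha(x)=P^n(x)Q^n(z|x)^\alpha e^{-\Lambda(\alpha)}.$$

Then $P_\alpha$ is a product law, $\Lambda'(\alpha)\le0$, and $D_\alpha=D(P_\alpha\|P^n)=\alpha\Lambda'(\alpha)-\Lambda(\alpha)$. For every $r$,

$$\log a^n_{\alpha,r}(z)=\frac{nr+\Lambda(\alpha)}{\alpha}.$$

If $D_{\alpha_0}>nR_2$, then $\Lambda(\alpha_0)<-nR_2$. Hence $a^n_{\alpha_0,R_1}(z)\le e^{-Cn}$, and $\alpha_0$ works.

Otherwise, let $\alpha$ be the largest point of $[\alpha_0,1]$ with $D_\alpha\le nR_2$. Either $\alpha=1$ or $D_\alpha=nR_2$. In both cases,

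$$\log a^n_{\alpha,R_2}(z)=nR_2-D_\alpha+\Lambda'(\alpha).$$

By Chebyshev's inequality, the set

$$\mathcal F=\{x:|\log Q^n(z|x)-\Lambda'(\alpha)|\le n^{2/3}\}$$

has $P_\alpha(\mathcal F)\ge1/2$, uniformly in $z$ and $\alpha$. Thus $P^n(\mathcal F)\ge\frac12e^{-D_\alpha-n^{2/3}}$.

The number of users in $\mathcal F$ is binomial with mean at least $e^{n(R-R_2)-o(n)}$. It is at least half its mean, except with probability $\exp(-e^{cn})$. In that event,

$$m(z)\ge\tfrac14Ke^{-D_\alpha+\Lambda'(\alpha)-2n^{2/3}}\ge a^n_{\alpha,R_2}(z).$$

Since $a^n_{\alpha,R_2}(z)\le e^{O(n)}$, we obtain $\mathbb E[a^n_{\alpha,R_2}(z)-m(z)]^+\le e^{-Cn}$.

By compactness and $R_1<R_2$, there is a finite set $\mathcal A$ containing $\alpha_0$ such that every $\alpha\in[\alpha_0,1]$ has an $\tilde\alpha\in\mathcal A$ with $a_{\tilde\alpha,R_1}\le a_{\alpha,R_2}$ on all letters. This set has the required property. ∎

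## Appendix C: Proofs of Lemmas 3 and 4

For Lemma 3, replace $\mathcal E(\Gamma)$ by the empty set whenever its probability exceeds $e^{-cn}$. This changes the expected number of users in it by $o(K)$. Data processing gives

$$I(X_w;\Gamma)\ge cn\,\mathbb P(X_w\in\mathcal E(\Gamma))-\log2.$$

By independence of the users, $\sum_wI(X_w;\Gamma)\le H(\Gamma)$. The expected number of users in $\mathcal E(\Gamma)$ is therefore at most $(H(\Gamma)+K\log2)/(cn)=o(K)$.

For Lemma 4, fix $x$. The sum has independent terms bounded by $e^{-cn}$ and total variance at most $e^{-cn}$. By Bernstein's inequality, it deviates from its mean by more than $1/n$ with probability at most $2\exp(-e^{cn}/(4n^2))$. A union bound over $x$ completes the proof. ∎

## Appendix D: Proof of Corollary 1

Let $R>I(X;Z)$. For letters with $Q(z|x)>0$, put

$$\iota_\alpha(x,z)=\log\frac{Q(z|x)^\alpha}{\sum_{x'}P(x')Q(z|x')^\alpha}.$$

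We have $|\iota_\alpha|\le C_2$ for a constant independent of $\alpha\in(0,1]$. Also, $\mathbb E\,\iota_\alpha(X,Z)\le I(X;Z)$, because $P(x)e^{\iota_\alpha(x,z)}$ is a conditional PMF of $x$ given $z$. By Hoeffding's lemma, for $0<\nu\le1$,

$$f_{a_{\alpha,R}}(\nu\alpha)\ge\nu\,(R-I(X;Z))-\nu^2C_2^2/2.$$

A small $\nu$ makes this positive uniformly in $\alpha$, so $\beta(R)>0$.

Now let $0<R<R'<I(X;Z)$ and $a=a_{1,R'}$. The function $f_a$ is concave, with $f_a(0)=0$ and $f_a'(0)=R'-I(X;Z)<0$. Hence $\sup_{\rho\ge0}f_a(\rho)=0$.

Apart from distinct rows, Case 1 of the proof of Theorem 2 uses only $R<H(X)$, (9), (10), and $\sup_\rho f_a(\rho)<b$. It therefore gives reconstruction for every $b>0$. By Fano's inequality for lists,

$$I(\bar X;\bar Z)\ge\sum_wI(X_w;\bar Z)\ge K\big(nH(X)-\log K-o(n)\big),$$

which is not $o(K)$. Theorem 2 i) then forces $\beta(R^-)=0$. As $R<I(X;Z)$ was arbitrary, $\beta$ vanishes on $(0,I(X;Z))$.

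Suppose that $R_T>R_I>0$ and that $R_S>0$ is achievable. Theorem 1 ii) gives $R_I\ge I(X;Z)$, and (5) gives $R_S\le I(X;Y)-I(X;Z)$.

Conversely, if $0<R_S<I(X;Y)-I(X;Z)$, take $V=X$ and $R_I=I(X;Y)-R_S>I(X;Z)$. Then $\tau(R_I^-)>R_I$, and Theorem 1 i) applies with some $R_T>R_I$. ∎
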